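\documentclass[runningheads, envcountsame, a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\eqM}{\equiv_M}
\newcommand{\trans}[2]{\xrightarrow{#1/#2}}
\newcommand{\tpath}[2]{\xrightarrow{#1/#2}\!{}^{*}\;}
\newcommand{\lab}{\mathrm{lab}}

\title{Pushdown Systems with Instructions on the Upper Stack: A Dichotomy for Reachability and Regular Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pushdown Systems with Instructions on the Upper Stack}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a pushdown system with an upper stack (UPDS), a model due to Pommellet, Diaz and Touili, memory cells keep their contents after they are popped. We let the rules of such a system update and test cells through instructions, modelled as partial functions on a finite set of values. We then determine which instruction sets containing the identity admit an exact analysis: reachability between regular sets of configurations is decidable if and only if the monoid generated by the instructions is a union of groups. The same condition holds if and only if every unreachable regular target can be excluded by a regular inductive over-approximation of $post^*$. The decidable side contains the original UPDSs, uninitialized frames with bitwise updates, and cells that grow in a lattice and are tested against lower bounds. No primitive recursive algorithm exists once some instruction is not injective. Our main tool is a quasi-order on words defined by the identities of a finite monoid, which we prove to be a well-quasi-order exactly for unions of groups.

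\keywords{pushdown systems, reachability analysis, regular invariants, well-quasi-orders, completely regular monoids}
\end{abstract}

\section{Introduction}

Returning from a procedure does not erase its frame. The data stay beyond the stack pointer, where they can leak or be picked up by a later call. Pommellet, Diaz and Touili \cite{PDT} modelled this region by adding to a pushdown system a write-only \emph{upper stack}, which receives popped symbols and loses them to later pushes. They showed that the sets $post^*$ and $pre^*$ of such a system (a UPDS) need not be regular, and that one can decide whether a \emph{single} configuration is reachable.

The safety properties that motivate the model forbid \emph{infinite} regular sets of configurations. For those, \cite{PDT} offers a regular under-approximation of $pre^*$ and a regular over-approximation of $post^*$. It leaves open whether the analysis can be exact, and whether some regular over-approximation is always precise enough to prove a safe system safe.

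These questions concern more than one model. In a UPDS, every visit to a cell overwrites it. Assembly code also reserves frames without initializing them, and then sets a bit in a cell, adds to it, or compares it to a constant. The value of a cell thus depends on all the frames that have ever covered it. With unrestricted reads and writes we obtain a Turing machine. Which operations on the stack memory can be allowed before automatic verification is lost?

We answer this for all sets of deterministic, possibly blocking, instructions over a finite set of values, assuming that the stack pointer may also pass over a cell without changing it. Let $M$ be the monoid generated by the instructions. It is \emph{completely regular}, or a union of groups, if each of its elements permutes its own image. We show the following:
\begin{itemize}
\item if $M$ is completely regular, then reachability between regular sets is decidable, and when the target is unreachable one can compute a regular inductive invariant that excludes it;
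\item if $M$ is not completely regular, then the problem is undecidable, and some safe instances have no regular inductive invariant;
\item if some instruction is not injective, then the problem has no primitive recursive algorithm.
\end{itemize}
No bound is placed on the height of the stack, the number of phases, or the number of accesses to a cell. For example, \textsf{mov}, \textsf{and}, \textsf{or}, \textsf{xor} together are decidable, and so are \textsf{mov}, \textsf{add}, \textsf{xor}. On words of at least two bits, \textsf{and} with \textsf{add} is undecidable, and so is a shift alone. The first item also answers both questions above positively for the original model.

Our algorithm explores a run cell by cell instead of step by step. Its states are the sequences of visits made to a cell. We order these sequences by declaring $v$ larger than $u$ if the visits of $u$ can be replayed, with repetitions and in another order, so as to spell $v$ without changing their combined effect. The main difficulty is to prove that this is a well-quasi-order. For groups this follows from work of Lohrey, Steinberg and Zetzsche \cite{LSZ}, where superfluous visits cancel out. In general an overwrite cannot be cancelled. We show instead that $u$ can be rebuilt from many copies of its short factors, scattered through $v$.

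\smallskip
\noindent
{\bf Paper outline.}
Section~\ref{sec:model} presents the model and states the dichotomy. The negative results are in Section~\ref{sec:neg}. Section~\ref{sec:wqo} establishes the well-quasi-order, from which Section~\ref{sec:pos} derives the algorithm and the invariants. Section~\ref{sec:app} treats concrete instruction sets. Sections~\ref{sec:rel} and~\ref{sec:concl} discuss earlier work and open problems.

\section{Pushdown systems with instructions on the upper stack}
\label{sec:model}

Let $D$ be a finite nonempty set of \emph{values}. An \emph{instruction} is a partial function $m$ from $D$ to $D$. We write $d\cdot m$ for the image of $d$, and $mm'$ for $m$ followed by $m'$. An instruction blocks where it is undefined, so that tests are instructions too. An \emph{instruction monoid} $M$ is a set of instructions that contains the identity $1$ and is closed under composition.

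\begin{definition}[$M$-UPDS]
An \emph{$M$-UPDS} $\mathcal P=(P,\Gamma,\Delta)$ consists of finite sets $P$ of control states, $\Gamma$ of stack symbols, and $\Delta$ of rules $(p,\gamma)\xrightarrow{m}(p',w)$, where $p,p'\in P$, $\gamma\in\Gamma$, $m\in M$ and $w\in\{\varepsilon\}\cup\Gamma\cup\Gamma^2$.
\end{definition}

Every cell holds a value. Cells of the lower stack also hold a stack symbol, and we record the control state in the cell under the stack pointer. Accordingly, let
\[
\Lambda_{low}=\Gamma\times D,\qquad \Lambda_{sp}=P\times\Gamma\times D,\qquad \Lambda_{up}=D,
\]
and let $\Lambda$ be their disjoint union. A \emph{configuration} is a word of $\Lambda_{low}^*\Lambda_{sp}\Lambda_{up}^*$, with the bottom of the lower stack on the left. A \emph{step} rewrites a factor as follows, provided that $d\cdot m$ is defined.
\begin{description}
\item[Switch rules:] $(p,\gamma)\xrightarrow{m}(p',\gamma')$ rewrites $(p,\gamma,d)$ into $(p',\gamma',d\cdot m)$.
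\item[Pop rules:] $(p,\gamma)\xrightarrow{m}(p',\varepsilon)$ rewrites $(\gamma_0,d')\,(p,\gamma,d)$ into $(p',\gamma_0,d')\,(d\cdot m)$.
\item[Push rules:] $(p,\gamma)\xrightarrow{m}(p',\gamma'\gamma'')$ rewrites $(p,\gamma,d)\,d'$ into $(\gamma'',d\cdot m)\,(p',\gamma',d')$.
\end{description}
A product of instructions can be executed by consecutive switch rules. It therefore makes no difference whether rules are labelled by all of $M$ or only by $1$ and a set of generators. Steps preserve length. Unbounded memory is modelled by allowing any number of blank cells at the end of the starting configurations. Section~\ref{sec:orig} recovers the model of \cite{PDT} in this way.

A set of configurations is \emph{regular} if it is a regular language over $\Lambda$. We write $post^*(\mathcal C)$ for the set of configurations reachable from $\mathcal C$. The \emph{regular reachability problem for $M$} asks, given an $M$-UPDS and regular sets $\mathcal C$ and $\mathcal X$, whether $post^*(\mathcal C)\cap\mathcal X\neq\emptyset$. If the intersection is empty, the instance is \emph{safe}. An \emph{inductive invariant} for the instance is a set of configurations that contains $\mathcal C$, is closed under steps, and is disjoint from $\mathcal X$.

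\begin{definition}
A finite monoid $M$ is \emph{completely regular} if there is $k\geq1$ such that $m^{k+1}=m$ for all $m\in M$.
\end{definition}

An instruction $m$ satisfies $m^{j+1}=m$ for some $j\geq1$ if and only if it restricts to a permutation of its image, and then $j=|D|!$ works. This gives the criterion stated in the introduction. Our main result is the following.

\begin{theorem}
\label{thm:main}
For every instruction monoid $M$, the following are equivalent:
\begin{enumerate}
\item $M$ is completely regular;
\item the regular reachability problem for $M$ is decidable;
\item every safe instance of this problem has a regular inductive invariant.
\end{enumerate}
\end{theorem}

\section{Reachability properties}
\label{sec:neg}

Both reductions of this section use the same layout. We fix an instruction $g\in M$, an integer $r\geq1$, and a finite set $\Theta$ of \emph{names}. A \emph{register} consists of $r$ consecutive cells, and a \emph{frame} consists of one register for each name. The memory is a sequence of frames, numbered from $0$.

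We describe systems by nondeterministic recursive procedures with finitely many local states. A procedure runs on a frame, with the stack pointer on the first cell of that frame. It has two operations.
\begin{description}
\item[Hit $\theta$:] apply $g$ once to each cell of register $\theta$ of the current frame. This is done by pushing up to these cells, using switch rules, and popping back.
\item[Call:] run a procedure on the \emph{next} frame. The caller saves its local state in its stack symbol and pushes $r|\Theta|$ symbols, which are popped on return.
\end{description}
All pushes and pops are labelled by $1$. Such a program is thus an $M$-UPDS, and we let it enter a special control state when the procedure on frame $0$ terminates. Each reduction specifies two contents of a register, called \emph{fresh} and \emph{marked}. The regular set $\mathcal C$ starts the program on frame $0$, with any positive number of frames and all registers fresh.

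\subsection{Reachability is undecidable unless $M$ is completely regular}

Suppose that $g\in M$ does not permute its image. Its domain $\{d_1,\dots,d_r\}$ is then nonempty. A register is fresh if it holds $d_1\cdots d_r$, and marked if it holds $(d_1\cdot g)\cdots(d_r\cdot g)$.

\begin{lemma}
\label{lem:reg}
If a fresh register is hit $n$ times without blocking, then it ends fresh if and only if $n=0$, and marked if and only if $n=1$.
\end{lemma}

\begin{proof}
The domain of a positive power of $g$ is contained in that of $g$. Hence $g^{n+1}=g$ if the register is fresh after $n\geq1$ hits, and $g^n=g$ if it is marked after $n\geq2$ hits. Both contradict the choice of $g$. The first case, with $n=1$, also shows that a fresh register is not marked. \qed
\end{proof}

We reduce from Hilbert's tenth problem: it is undecidable whether a polynomial equation with integer coefficients has a solution in $\mathbb N$ \cite{Mat}. By naming subterms, and expressing $z=xy$ as $(x+y)^2=x^2+y^2+z+z$, we may start from a system of equations $E_1,\dots,E_s$ of the forms $z=1$, $z=x+y$ and $z=x^2$. The idea is that the stack can measure a distance between two frames, and that $n$ distances equal to $n$ add up to a square.

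There is a name $o$ for each \emph{occurrence} of an unknown in the system. If $o$ is a squared occurrence, there are two further names $o'$ and $o''$. The procedures are the following, and \textsf{Main} runs on frame $0$.
\begin{description}
\item[\textsf{Main}:] repeat any number of times: choose an unknown and, for each of its occurrences $o$, call $\mathsf{Open}(o)$ if $o$ is squared and $\mathsf{Find}(o)$ otherwise.
\item[$\mathsf{Find}(\theta)$:] either call $\mathsf{Find}(\theta)$, or hit $\theta$.
\item[$\mathsf{Open}(o)$:] either call $\mathsf{Open}(o)$, or hit $o$ and call $\mathsf{Walk}(o)$.
\item[$\mathsf{Walk}(o)$:] call $\mathsf{Find}(o'')$; then either call $\mathsf{Walk}(o)$, or hit $o'$.
\end{description}
A complete call to $\mathsf{Find}(\theta)$ hits $\theta$ once, in an arbitrary frame above the caller. A complete call to $\mathsf{Open}(o)$ hits $o$ in some frame $i$ and $o'$ in some frame $j>i$. It also calls $\mathsf{Find}(o'')$ from \textsf{Walk} on each of the frames $i+1,\dots,j$, and so hits $o''$ exactly $j-i$ times.

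To each equation $E$, written in terms of its occurrences, we assign a regular language $R_E\subseteq\Theta^*$:
\[
\begin{array}{l@{\qquad}l}
o_1=1: & R_E=o_1,\\
o_1=o_2+o_3: & R_E=(o_1o_2)^*(o_1o_3)^*,\\
o_1=o_2^2: & R_E=o_2^*\,(o_2')^*\,(o_2''o_1)^*.
\end{array}
\]
Let $\mathcal X$ be the set of configurations in which \textsf{Main} has terminated, every frame except frame $0$ has one marked register and all its other registers fresh, and the names of these marked registers spell a word of $R_{E_1}\cdots R_{E_s}$. This set is regular.

\begin{lemma}
$\mathcal X$ is reachable from $\mathcal C$ if and only if the system has a solution.
\end{lemma}

\begin{proof}
Consider a run from $\mathcal C$ to $\mathcal X$, and let $w$ be the word spelled at its end. By Lemma~\ref{lem:reg}, each name is hit once in each frame where $w$ has that name, and nowhere else. Let $n_z$ be the number of times \textsf{Main} chose $z$. Every occurrence of $z$ then appears $n_z$ times in $w$, so these numbers satisfy the equations of the first two forms.

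Consider an equation $o_1=o_2^2$, and let $o_2$ appear $n$ times in $w$. Then $o_2'$ also appears $n$ times. For some $h$, the hits on $o_2$ take place in frames $h+1,\dots,h+n$, and those on $o_2'$ in frames $h+n+1,\dots,h+2n$. However the calls to $\mathsf{Open}(o_2)$ pair these frames, the differences $j-i$ sum to $n^2$. Hence $o_2''$ appears $n^2$ times, and so does $o_1$.

Conversely, a solution determines a word $w\in R_{E_1}\cdots R_{E_s}$ with the numbers of letters just described. Start with $|w|+1$ frames, and let \textsf{Main} choose each unknown as many times as its value. For a squared occurrence $o$, pair the $i$-th letter $o$ of $w$ with the $i$-th letter $o'$. All letters $o''$ lie above these, so the calls to $\mathsf{Find}$ can serve each remaining letter of $w$ exactly once. The run ends in $\mathcal X$. \qed
\end{proof}

\begin{theorem}
\label{thm:undec}
If the instruction monoid $M$ is not completely regular, then the regular reachability problem for $M$ is undecidable.
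\end{theorem}

\subsection{Non-injective instructions rule out primitive recursive algorithms}

A \emph{lossy counter machine} has finitely many states and counters. Each transition increments a counter, decrements it, or tests it for zero. Before each transition, any counter may decrease. Whether a state $q_f$ is reachable from a state $q_0$ with all counters initially zero cannot be decided in primitive recursive time \cite{Sch}.

\begin{theorem}
\label{thm:ack}
If the instruction monoid $M$ contains a non-injective instruction, then the regular reachability problem for $M$ is not primitive recursive.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:undec} we may assume that $M$ satisfies $m^{k+1}=m$. If $m$ merges two values, then the idempotent $g=m^k$ is defined on both and merges them. So there is a value $d$ such that $d\cdot g$ is defined and differs from $d$. We take $r=1$, and call $d$ fresh and $d\cdot g$ marked. Hits never block, and a register ends marked if and only if it was hit at least once.

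Given a lossy counter machine, the names are its transitions together with $live_i$ and $die_i$ for each counter $i$. We run $\mathsf{Step}(q_0)$ on frame $0$.
\begin{description}
\item[$\mathsf{Step}(q)$:] if $q=q_f$, return. Otherwise choose a transition $t$ from $q$ to some $q'$; hit $t$; if $t$ increments $i$, call $\mathsf{Unit}(i)$; finally call $\mathsf{Step}(q')$.
\item[$\mathsf{Unit}(i)$:] either hit $die_i$, or hit $live_i$ and call $\mathsf{Unit}(i)$.
\end{description}
The regular set $\mathcal X$ requires that the program has terminated, that $die_i$ is marked in every frame where a decrement of $i$ is marked, and that $live_i$ is fresh in every frame where a zero test of $i$ is marked.

In a run to $\mathcal X$, let $t_h$ be the transition chosen on frame $h$, and let $n_i(h)$ be the number of executions of $\mathsf{Unit}(i)$ on that frame. Then $n_i(0)=0$, and $n_i(h+1)$ is the number of hits on $live_i$ in frame $h$, plus one if $t_h$ increments $i$. Thus $n_i(h+1)$ is at most $n_i(h)+1$ after an increment of $i$, at most $n_i(h)-1$ after a decrement of $i$, zero after a zero test of $i$, and at most $n_i(h)$ otherwise. So $t_0t_1\cdots$ can be executed with losses, and it leads to $q_f$.

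Conversely, take a lossy run up to its first visit to $q_f$. On frame $h$, choose its transition $t_h$, and let one execution of $\mathsf{Unit}(i)$ die for each unit of counter $i$ that is lost just before $t_h$ or removed by $t_h$. Let all remaining executions die on the frame of $\mathsf{Step}(q_f)$. This run reaches $\mathcal X$. The reduction takes polynomial time. \qed
\end{proof}

\section{A well-quasi-order on words}
\label{sec:wqo}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has two terms $u_i\leq u_j$ with $i<j$. We use the following standard facts. In a wqo, every infinite sequence has an infinite nondecreasing subsequence, increasing chains of upward closed sets stabilize, and so do decreasing chains of downward closed sets. A finite product of wqos is a wqo. Finally, if $X$ is a wqo, then so is $X^*$ under the embedding order $\leq_*$, where $w\leq_*w'$ if some subsequence of $w'$ is letterwise above $w$ (Higman's lemma \cite{Hig}).

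In this section, $M$ is any finite monoid and $A$ is a finite alphabet. For two words $u,v$, we write $u\eqM v$ if they have the same value under every assignment of elements of $M$ to their letters. This congruence is preserved when words, possibly empty, are substituted for letters.

\begin{definition}[replay order]
\label{def:order}
Let $u=a_1\cdots a_n$ and $v$ be words over $A$. We write $u\preceq v$ if there is a map $f\colon\{1,\dots,\ell\}\to\{1,\dots,n\}$ such that
\[
v=a_{f(1)}\cdots a_{f(\ell)}\qquad\text{and}\qquad x_1\cdots x_n\eqM x_{f(1)}\cdots x_{f(\ell)},
\]
where $x_1,\dots,x_n$ are pairwise distinct variables.
\end{definition}

This asks for more than $u\eqM v$, since two occurrences of one letter in $u$ may stand for different elements of $M$.

\begin{lemma}
\label{lem:basic}
The relation $\preceq$ is a quasi-order compatible with concatenation. If $f$ is as in Definition~\ref{def:order}, then $y_1\cdots y_n\preceq y_{f(1)}\cdots y_{f(\ell)}$ for all $y_1,\dots,y_n\in A^*$.
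\end{lemma}

\begin{proof}
Identity maps give reflexivity, composition of maps gives transitivity, and juxtaposition of maps gives compatibility. For the last claim, substitute for each $x_i$ a word of $|y_i|$ new variables. \qed
\end{proof}

Call a language \emph{good} if $\preceq$ is a wqo on it. Subsets and finite unions of good languages are good. By Lemma~\ref{lem:basic}, so is the concatenation of two good languages.

\subsection{Consequences of complete regularity}

Until Theorem~\ref{thm:wqo}, we assume that $m^{k+1}=m$ for all $m\in M$, with $k\geq1$. The next lemma is classical in substance, see \cite{GR}.

\begin{lemma}
\label{lem:id}
If every letter of $z$ occurs in $y$, then there are words $t,t'$ such that $y\eqM yzt$ and $y\eqM t'zy$. Moreover, $y\eqM(yz)^ky$.
\end{lemma}

\begin{proof}
We find $t$ by induction on $z$, the empty word being trivial. Let $z=z_0a$ and $y\eqM yz_0t_0$. As $a$ occurs in $y$, we can write $yz_0=paq$. Then
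\[
yz_0\eqM p(aq)^{k+1}=yz_0\,a\,q(aq)^{k-1},
\]
so $t=q(aq)^{k-1}t_0$ works. The word $t'$ is found symmetrically. Finally, $(yz)^ky\eqM(yz)^{k+1}t\eqM yzt\eqM y$. \qed
\end{proof}

A word is \emph{full} if it contains every letter of $A$. Arbitrary material can be inserted between copies of a full word, provided that it is inserted $k$ times up to $\eqM$.

\begin{lemma}
\label{lem:pump}
If $y$ is full and $z_1\eqM\cdots\eqM z_k$ are words over $A$, then $y\preceq yz_1yz_2\cdots yz_ky$.
\end{lemma}

\begin{proof}
Let $Y=x_1\cdots x_{|y|}$. For each $a\in A$, fix a position $i_a$ of $y$ that carries $a$. Let $Z_j$ be the image of $z_j$ under $a\mapsto x_{i_a}$. Then $Z_j\eqM Z_1$, and Lemma~\ref{lem:id} gives $Y\eqM(YZ_1)^kY\eqM YZ_1\cdots YZ_kY$. The indices of the variables in this last word define the required map $f$. \qed
\end{proof}

We need a way to recognize equivalent factors from their surroundings. The monoid $F=A^*/{\eqM}$ is finite, because there are finitely many assignments $A\to M$. Let $[z]$ be the class of $z$. A \emph{vertex} is an element of $F\times F$. A word $z$ \emph{leads} from $([p],[s])$ to $([p'],[s'])$ if $pz\eqM p'$ and $s\eqM zs'$. If $z$ leads from $\alpha$ to $\beta$ and $z'$ leads from $\beta$ to $\beta'$, then $zz'$ leads from $\alpha$ to $\beta'$.

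\begin{lemma}
\label{lem:unique}
If two full words $z,z'$ both lead from $\alpha$ to $\beta$, then $z\eqM z'$.
\end{lemma}

\begin{proof}
Let $\alpha=([p],[s])$ and $\beta=([p'],[s'])$, so that $pz\eqM pz'$ and $zs'\eqM z's'$. Lemma~\ref{lem:id} gives $t,t'$ with $z\eqM zs't$ and $z'\eqM t'pz'$. Then
\[
z\eqM zs't\eqM z's't\eqM t'pz's't\eqM t'pzs't\eqM t'pz\eqM t'pz'\eqM z'.
\]
\qed
\end{proof}

\subsection{Rebuilding a word from short factors}

Assume $A\neq\emptyset$. A \emph{block} is a full word none of whose proper prefixes is full. An \emph{edge} from $\alpha$ to $\beta$ is a triple $(\alpha,b,\beta)$ where $b$ is a block that leads from $\alpha$ to $\beta$. We order the set $E$ of edges by letting $(\alpha,b,\beta)\leq(\alpha,b',\beta)$ when $b\preceq b'$. Edges with different endpoints are incomparable.

A \emph{path} $\pi$ is a nonempty sequence of edges, each starting where the previous one ends. Its label $\lab(\pi)$ is the product of its blocks. This is a full word that leads from the first vertex of $\pi$ to the last. A path \emph{dominates} another if they have the same length and it is above the other edge by edge. The two paths then have the same endpoints, and their labels are related by $\preceq$.

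The following lemma is the key step. It shows that, to be above a long path, it is enough to dominate certain pieces of at most two edges, whatever lies between them.

\begin{lemma}
\label{lem:cut}
For every path $\pi$ there is a sequence $S(\pi)=(\sigma_0,\dots,\sigma_r)$ of factors of $\pi$, each of one or two edges, with the following properties:
\begin{itemize}
\item $\sigma_0$ is a prefix of $\pi$, $\sigma_r$ is a suffix of $\pi$, and $r\geq1$ if $\pi$ has at least three edges;
\item $\lab(\pi)\preceq\lab(\pi')$ for every path $\pi'=\sigma_0'\tau_1\sigma_1'\cdots\tau_r\sigma_r'$ in which each $\sigma_t'$ dominates $\sigma_t$ and each $\tau_t$ is nonempty.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the number of edges of $\pi$.
\begin{description}
\item[Basis:] if $\pi$ has at most two edges, take $S(\pi)=(\pi)$.

\item[Induction step:] write $\pi=e\rho e'$, where $e,e'$ are edges and $\rho$ is a path, and let $b,y,b'$ be the labels of $e,\rho,e'$. Let $S(\pi)$ be $S(e\rho)$, followed by $k-1$ copies of $S(\rho)$, followed by $S(\rho e')$. The first property is clear.

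A path $\pi'$ as in the statement splits accordingly as $\pi_0\mu_1\pi_1\cdots\mu_k\pi_k$, where the $\mu_i$ are those $\tau_t$ that separate the $k+1$ sequences. By induction,
\[
by\preceq\lab(\pi_0),\qquad y\preceq\lab(\pi_i)\ \ (0<i<k),\qquad yb'\preceq\lab(\pi_k).
\]
Domination preserves endpoints. So, by the first property of the shorter sequences, $\pi_0,\dots,\pi_{k-1}$ end at the last vertex of $\rho$, and $\pi_1,\dots,\pi_k$ start at the first vertex of $\rho$. Hence all the $\mu_i$ have the same endpoints. By Lemma~\ref{lem:unique}, their labels $z_1,\dots,z_k$ are equivalent under $\eqM$. Lemmas~\ref{lem:pump} and~\ref{lem:basic} now give
\[
\lab(\pi)=byb'\preceq(by)\,z_1\,y\,z_2\cdots y\,z_k\,(yb')\preceq\lab(\pi').
\]
\end{description}
\qed
\end{proof}

\subsection{The replay order is a wqo for completely regular monoids}

\begin{lemma}
\label{lem:paths}
If the set of blocks is good, then the set of labels of paths is good.
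\end{lemma}

\begin{proof}
There are finitely many vertices, so $E$ is a wqo, and so is $(E\times E)^*$ under $\leq_*$. To a path $\pi=e_1\cdots e_n$ we assign the word
\[
\widehat\pi=(e_1,e_2)(e_2,e_3)\cdots(e_{n-1},e_n),
\]
which is empty if $n=1$. For $L\subseteq(E\times E)^*$, let $K(L)=\{\lab(\pi)\mid\widehat\pi\in L\}$. Suppose the lemma false, and choose a downward closed set $L$, minimal for inclusion, such that $K(L)$ is not good. For $w\in L$, the set $L_w=\{w'\in L\mid w\not\leq_*w'\}$ is downward closed and strictly smaller than $L$. So $K(L_w)$ is good.

We first claim that $w\in L$ implies $ww\in L$. Suppose that $w\in L$ and $ww\notin L$, so $w\neq\varepsilon$. Let $\pi=e_1\cdots e_n$ satisfy $\widehat\pi\in L\setminus L_w$, and let $i\geq1$ be least such that $w$ embeds in the first $i$ letters of $\widehat\pi$. Put $\pi'=e_1\cdots e_i$ and $\pi''=e_{i+1}\cdots e_n$, so that $\widehat\pi=\widehat{\pi'}\,(e_i,e_{i+1})\,\widehat{\pi''}$. The word $w$ does not embed in $\widehat{\pi'}$, by the choice of $i$. It does not embed in $\widehat{\pi''}$, since otherwise $ww\leq_*\widehat\pi$. Therefore $K(L)\subseteq K(L_w)\cup K(L_w)K(L_w)$, which is good. This contradiction proves the claim. As $L$ is downward closed, it contains all powers of its elements.

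Now take paths $\pi_0,\pi_1,\dots$ with $\widehat{\pi_j}\in L$ and $\lab(\pi_i)\not\preceq\lab(\pi_j)$ for all $i<j$. The labels of paths with at most two edges form a good set. Passing to a subsequence, we may thus assume that every $\pi_j$ has at least three edges. We may also assume that the first letters of the words $\widehat{\pi_j}$ form a nondecreasing sequence, and likewise their last letters.

Let $S(\pi_0)=(\sigma_0,\dots,\sigma_r)$, where $r\geq1$, and let $w=(\widehat{\pi_0})^{3r+1}\in L$. Since $K(L_w)$ is good, there is $j\geq1$ with $\widehat{\pi_j}\notin L_w$. Fix an embedding of $w$ in $\widehat{\pi_j}$, and number the copies of $\widehat{\pi_0}$ in $w$ from $0$ to $3r$. We choose positions $i_0,\dots,i_r$ of $\widehat{\pi_j}$ as follows. The position $i_0$ is the first and $i_r$ is the last. For $0<t<r$, take in copy $3t$ a letter that contains $\sigma_t$, and let $i_t$ be its image under the embedding. The images of at least two whole copies lie strictly between $i_t$ and $i_{t+1}$, so $i_{t+1}\geq i_t+3$.

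The letter at position $i_t$ consists of the edges number $i_t$ and $i_t+1$ of $\pi_j$. It contains a factor $\sigma_t'$ that dominates $\sigma_t$. We can take $\sigma_0'$ to be a prefix of $\pi_j$ and $\sigma_r'$ to be a suffix. For $t<r$, the edge number $i_t+2$ lies strictly between $\sigma_t'$ and $\sigma_{t+1}'$. Lemma~\ref{lem:cut} gives $\lab(\pi_0)\preceq\lab(\pi_j)$, a contradiction. \qed
\end{proof}

\begin{theorem}
\label{thm:wqo}
Let $M$ be a finite monoid and $A$ a finite nonempty alphabet. Then $\preceq$ is a wqo on $A^*$ if and only if $M$ is completely regular.
\end{theorem}

\begin{proof}
Let $M$ be completely regular. Whether $u\preceq v$ does not depend on the ambient alphabet, so we may use induction on $|A|$, starting from the trivial case $A=\emptyset$. By induction, the set $N$ of words that are not full is good. The set of blocks is contained in $NA$, so it is good. By Lemma~\ref{lem:paths}, so is the set $K$ of labels of paths. Every nonempty product of blocks $b_1\cdots b_n$ labels a path through the vertices $([b_1\cdots b_i],[b_{i+1}\cdots b_n])$, $0\leq i\leq n$. Cutting blocks off a word from the left shows that $A^*=N\cup KN$, which is good.

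If $M$ is not completely regular, some $g\in M$ satisfies $g^j\neq g$ for all $j\geq2$, and hence also for $j=0$. In Definition~\ref{def:order}, assign $g$ to $x_i$ and $1$ to the other variables. This shows that each $i$ has exactly one preimage under $f$. Words of different lengths are therefore incomparable. \qed
\end{proof}

\section{Exact analysis and over-approximations of $post^*$}
\label{sec:pos}

We fix a completely regular instruction monoid $M$, an $M$-UPDS $\mathcal P=(P,\Gamma,\Delta)$, and regular sets of configurations $\mathcal C$ and $\mathcal X$.

\subsection{Runs as seen from one cell}

When the stack pointer crosses the border between two cells, it carries an \emph{event}. A push carries ${\uparrow}p\gamma$, where $p$ is the new state and $\gamma$ the new top symbol. A pop carries ${\downarrow}p$, where $p$ is the new state. Let $\Sigma_\uparrow$ and $\Sigma_\downarrow$ be these two sets of events, and $\Sigma$ their union.

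We describe the life of a cell by a finite transducer $\mathcal T$ with set of states $\Lambda$. Its first track records the events at the left border of the cell, and its second track those at the right border. Each switch, pop and push rule, written as in Section~\ref{sec:model}, gives respectively the transition
\begin{align*}
(p,\gamma,d)&\trans{\varepsilon}{\varepsilon}(p',\gamma',d\cdot m),\\
(p,\gamma,d)&\trans{{\downarrow}p'}{\varepsilon}d\cdot m,\\
(p,\gamma,d)&\trans{\varepsilon}{{\uparrow}p'\gamma'}(\gamma'',d\cdot m),
\end{align*}
for each $d$ in the domain of $m$. In addition, for all $p,\gamma,d$, there are transitions
\[
d\trans{{\uparrow}p\gamma}{\varepsilon}(p,\gamma,d)\qquad\text{and}\qquad(\gamma,d)\trans{\varepsilon}{{\downarrow}p}(p,\gamma,d).
\]
We write $\lambda\tpath{w}{w'}\lambda'$ if $\mathcal T$ has a computation, possibly empty, from $\lambda$ to $\lambda'$ with tracks $w$ and $w'$. By construction:
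\begin{itemize}
\item[$(*)$] a step of $\mathcal P$ is exactly either one transition labelled $\varepsilon/\varepsilon$ in one cell, or two transitions labelled $\varepsilon/s$ and $s/\varepsilon$ in cells $i$ and $i+1$, for some $s\in\Sigma$.
\end{itemize}
The next lemma is the usual crossing sequence argument \cite{Hen}.

\begin{lemma}
\label{lem:cross}
A configuration $\lambda_1'\cdots\lambda_n'$ is reachable from a configuration $\lambda_1\cdots\lambda_n$ if and only if there are $w_0,\dots,w_n\in\Sigma^*$ such that $w_0=w_n=\varepsilon$ and $\lambda_i\tpath{w_{i-1}}{w_i}\lambda_i'$ for $1\leq i\leq n$.
\end{lemma}

\begin{proof}
A run gives such computations by $(*)$. For the converse we use induction on their total length. Let $\lambda_h\in\Lambda_{sp}$. Note that every transition leaving $\Lambda_{up}$ has an event on its first track, and every transition leaving $\Lambda_{low}$ has one on its second track.

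If the computation of cell $h$ is empty, then $w_{h-1}=w_h=\varepsilon$. By the remark above, the computations of the neighbouring cells are empty, and so on outwards. The two configurations are then equal.

Otherwise, consider the first transition of cell $h$. If it comes from a switch rule, it is a step by itself. If it comes from a push rule, its event is the first letter of $w_h$. Then $h<n$, and the first transition of cell $h+1$ carries the same event. If it comes from a pop rule, then likewise $h>1$, and the first transition of cell $h-1$ carries the same event. In each case we perform the step given by $(*)$, remove its transitions, and apply the induction hypothesis. \qed
\end{proof}

On the first track, $\uparrow$ occurs exactly when $\mathcal T$ leaves $\Lambda_{up}$, and $\downarrow$ exactly when it enters $\Lambda_{up}$. On the second track, $\uparrow$ occurs exactly when $\mathcal T$ enters $\Lambda_{low}$, and $\downarrow$ exactly when it leaves $\Lambda_{low}$. So arrows alternate on both tracks. Regard $A=\Sigma_\uparrow\Sigma_\downarrow$ as an alphabet, whose letters are complete visits. Both tracks then belong to
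\[
W=(\{\varepsilon\}\cup\Sigma_\downarrow)\;A^*\;(\{\varepsilon\}\cup\Sigma_\uparrow).
\]
Every word of $W$ has a unique factorization $\alpha u\beta$ of this form. We let $\alpha u\beta\sqsubseteq\alpha u'\beta$ when $u\preceq u'$. By Theorem~\ref{thm:wqo}, $\sqsubseteq$ is a wqo on $W$. The only word above $\varepsilon$ is $\varepsilon$.

\begin{lemma}
\label{lem:mono}
If $\lambda\tpath{w}{w'}\lambda'$ and $w\sqsubseteq v$, then $\lambda\tpath{v}{v'}\lambda'$ for some $v'$ with $w'\sqsubseteq v'$.
\end{lemma}

\begin{proof}
Let $w=\alpha a_1\cdots a_n\beta$ and $v=\alpha a_{f(1)}\cdots a_{f(\ell)}\beta$, with $f$ as in Definition~\ref{def:order}. If $n=0$ then $v=w$, so assume $n\geq1$. The given computation splits as $\theta_0\theta_1\cdots\theta_n\theta_{n+1}$, where all the cuts are at states of $\Lambda_{up}$ and the first tracks of the parts are $\alpha,a_1,\dots,a_n,\beta$. Let $y_0,\dots,y_{n+1}$ be their second tracks. As the cuts are outside $\Lambda_{low}$, we have
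\[
y_0\in(\{\varepsilon\}\cup\Sigma_\downarrow)A^*,\qquad y_1,\dots,y_n\in A^*,\qquad y_{n+1}\in A^*(\{\varepsilon\}\cup\Sigma_\uparrow).
\]

For $1\leq i\leq n$, let $m_i\in M$ be the product of the instructions of the rules used in $\theta_i$. The same rules and events can be replayed from any state $d\in\Lambda_{up}$ in the domain of $m_i$. The replay ends in $d\cdot m_i$ and has the same tracks $a_i/y_i$. By the choice of $f$, the partial functions $m_1\cdots m_n$ and $m_{f(1)}\cdots m_{f(\ell)}$ are equal. We can therefore replace $\theta_1\cdots\theta_n$ by replays of $\theta_{f(1)},\dots,\theta_{f(\ell)}$: they do not block, and they end in the same state. The new computation has first track $v$ and second track $v'=y_0\,y_{f(1)}\cdots y_{f(\ell)}\,y_{n+1}$. By Lemma~\ref{lem:basic}, $w'\sqsubseteq v'$. \qed
\end{proof}

\subsection{Deciding reachability}

Let $\mathcal A$ be a finite automaton over $\Lambda\times\Lambda$, with initial state $q_0$, that accepts $(\lambda_1,\lambda_1')\cdots(\lambda_n,\lambda_n')$ if and only if $\lambda_1\cdots\lambda_n\in\mathcal C$ and $\lambda_1'\cdots\lambda_n'\in\mathcal X$. For each state $q$, we compute the sequences of events that the remaining cells can absorb. Let $B_q^0=\{\varepsilon\}$ if $q$ is accepting, and $B_q^0=\emptyset$ otherwise. Let
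\[
B_q^{t+1}=B_q^t\ \cup\bigcup_{q\xrightarrow{(\lambda,\lambda')}q'}\bigl\{w\ \big|\ \lambda\tpath{w}{w'}\lambda'\text{ for some }w'\in B_{q'}^t\bigr\},
\]
where the union ranges over the transitions of $\mathcal A$ that leave $q$.

The preimage of a regular language under a finite transducer is effectively regular, so we can compute an automaton for each $B_q^t$. By Lemma~\ref{lem:mono} and induction on $t$, each $B_q^t$ is an upward closed subset of $W$. Since $\sqsubseteq$ is a wqo, there is a $t$ such that $B_q^{t+1}=B_q^t$ for all $q$. We detect it by testing equivalence of automata. The sets do not change afterwards, and we call them $B_q$. By Lemma~\ref{lem:cross}, $\mathcal X$ is reachable from $\mathcal C$ if and only if $\varepsilon\in B_{q_0}$. Note that the algorithm never computes the order, which serves only to prove termination.

\begin{theorem}
\label{thm:dec}
Given a completely regular instruction monoid $M$, an $M$-UPDS, and regular sets $\mathcal C$ and $\mathcal X$, one can decide whether $post^*(\mathcal C)\cap\mathcal X\neq\emptyset$.
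\end{theorem}

\subsection{Computing a regular invariant}

Assume now that the instance is safe, that is, $\varepsilon\notin B_{q_0}$. We relax Lemma~\ref{lem:cross} by letting two neighbouring cells disagree about the events at their common border, as long as the sets $B_q$ cannot tell the difference.

Take complete deterministic automata over $\Sigma$ for the languages $B_q$ and for $\{\varepsilon\}$. Write $w\sim w'$ if $w$ and $w'$ lead to the same state in each of them. This equivalence has finitely many classes, all regular, and $\{\varepsilon\}$ is one of them. Each $B_q$ is a union of classes, and $w\sim w'$ implies $ws\sim w's$ for all $s\in\Sigma$.

Let $\mathcal J$ be the set of configurations $\lambda_1'\cdots\lambda_n'$ for which there are $\lambda_1\cdots\lambda_n\in\mathcal C$ and words $w_i,w_i'$ such that
\[
\lambda_i\tpath{w_i}{w_i'}\lambda_i'\ \ (1\leq i\leq n),\qquad w_i'\sim w_{i+1}\ \ (1\leq i<n),\qquad w_1=w_n'=\varepsilon.
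\]

\begin{lemma}
$\mathcal J$ is an effectively regular inductive invariant.
\end{lemma}

\begin{proof}
We check the four requirements in turn.
\begin{description}
\item[Regularity:] build an automaton whose states are the pairs $(c,\kappa)$ of a state of an automaton for $\mathcal C$ and a class of $\sim$. It reads $\lambda'$ from $(c,\kappa)$ to $(c',\kappa')$ if there are a transition $c\xrightarrow{\lambda}c'$ and words $w\in\kappa$, $w'\in\kappa'$ with $\lambda\tpath{w}{w'}\lambda'$. This is decidable, as $\kappa$ and $\kappa'$ are regular. A pair is initial (accepting) if $c$ is initial (accepting) and $\kappa=\{\varepsilon\}$. The configurations accepted are those of $\mathcal J$.

\item[Starting set:] empty computations show that $\mathcal C\subseteq\mathcal J$.

\item[Closure:] by $(*)$, a step from $\lambda_1'\cdots\lambda_n'$ extends one or two of the computations. It either leaves all tracks unchanged, or appends one event $s$ to both $w_i'$ and $w_{i+1}$ for some $i<n$. Since $w_i's\sim w_{i+1}s$, the new configuration is in $\mathcal J$.

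\item[Safety:] suppose that $\lambda_1'\cdots\lambda_n'\in\mathcal J\cap\mathcal X$. Let $q_0,\dots,q_n$ be an accepting run of $\mathcal A$ on $(\lambda_1,\lambda_1')\cdots(\lambda_n,\lambda_n')$. We have $w_n'=\varepsilon\in B_{q_n}$. If $w_i'\in B_{q_i}$, then $w_i\in B_{q_{i-1}}$ by the definition of these sets, and for $i>1$ we get $w_{i-1}'\in B_{q_{i-1}}$ because $w_{i-1}'\sim w_i$. By descending induction, $\varepsilon=w_1\in B_{q_0}$, a contradiction.
\end{description}
\qed
\end{proof}

\begin{theorem}
\label{thm:inv}
If the instruction monoid $M$ is completely regular, then every safe instance of the regular reachability problem for $M$ has a regular inductive invariant, and one can be computed.
\end{theorem}

We can now prove Theorem~\ref{thm:main}. Theorem~\ref{thm:inv} shows that (1) implies (3), and Theorem~\ref{thm:undec} shows that (2) implies (1). Assume (3), and enumerate in parallel the runs from $\mathcal C$ and the finite automata over $\Lambda$. Whether an automaton accepts an inductive invariant is decidable, because the image of a regular set under one step is effectively regular. We eventually find either a run to $\mathcal X$ or an invariant. Hence (3) implies (2).

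\section{Applications}
\label{sec:app}

\subsection{Safety of the original UPDSs}
\label{sec:orig}

A configuration of a UPDS in the sense of \cite{PDT} is a triple $\langle p,w_u,w_l\rangle$ with $w_u,w_l\in\Gamma^*$. Rules act on the lower stack $w_l$ as usual, its top being on the left. In addition, a pop appends the popped symbol to $w_u$, and a push deletes the last letter of $w_u$ if there is one. A set of triples is regular if, for each $p$, the words $\bar w_uw_l$ form a regular language, where the bar denotes a disjoint copy of $\Gamma$.

\begin{corollary}
For the UPDSs of \cite{PDT}, reachability between regular sets is decidable, and every safe instance has a computable regular inductive invariant.
\end{corollary}

\begin{proof}
Let $D=\Gamma\cup\{\square\}$, and let $M$ consist of the identity and the constant maps. All of them are idempotent. Label each rule that pops $\gamma$ by the constant $\gamma$, and all other rules by $1$. Add a stack symbol $\bot$ with no rules. An \emph{$n$-representation} of $\langle p,w_u,w_l\rangle$ is a configuration with control state $p$, whose lower cells and pointer cell carry the symbols $\bot w_l^R$ and arbitrary values, and whose upper cells spell $w_u^R\square^n$. Here $R$ denotes reversal.

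A step from a representation of $c$ leads to a representation of a successor of $c$. Conversely, let $c'$ be a successor of $c$. Put $\delta=1$ if this step is a push with $w_u=\varepsilon$, and $\delta=0$ otherwise. Then every $(n+\delta)$-representation of $c$ has a step to an $n$-representation of $c'$. Replacing $\mathcal C$ and $\mathcal X$ by the regular sets of all their representations thus gives an equivalent instance, and Theorem~\ref{thm:dec} applies.

If this instance is safe, let $\mathcal J$ be given by Theorem~\ref{thm:inv}. Let $\mathcal O$ be the set of triples that have an $n$-representation in $\mathcal J$ for every $n$. It contains $\mathcal C$, avoids $\mathcal X$, and is closed under steps by the previous paragraph. To obtain an automaton for $\mathcal O$, erase from $\mathcal J$ the values of the lower cells and of the pointer cell, and determinize. Make a state accepting if every word of $\square^*$ was accepted from it. Finally, keep the words that encode triples without blanks, and reverse and relabel them. \qed
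\end{proof}

In particular, the regular conditions used in \cite{PDT} to detect stack overflows and dangerous values above the stack pointer can be checked without false alarms. Theorem~\ref{thm:ack} says nothing about this subclass, since its proof uses pops that leave a cell unchanged.

\subsection{Changing the stack pointer and updating cells in place}

Moving \textsf{sp} by a constant is a sequence of pushes or pops labelled by $1$. An instruction at a constant offset from \textsf{sp}, on either side, is executed by moving there and back, with any popped stack symbols held in the control state.

Let $D$ be the set of $b$-bit words, with $b\geq2$. Consider machine instructions that update a cell in place, take their other operand from the finite control, and return no information to it. Theorem~\ref{thm:main} classifies every set of such instructions. Here are four cases.
\begin{itemize}
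\item \textsf{mov}, \textsf{and}, \textsf{or}, \textsf{xor} and \textsf{not}, including writes to part of a word, give a decidable problem. They act on each bit separately, and all four maps on $\{0,1\}$ satisfy $m^3=m$.
\item Whole-word \textsf{mov}, \textsf{add}, \textsf{sub}, \textsf{xor} and rotations give a decidable problem. Each of their products is a permutation or a constant.
\item \textsf{and} with \textsf{add} gives an undecidable problem. The map $d\mapsto((d\mathbin{\mathsf{and}}1)+1)\mathbin{\mathsf{and}}2$ has image $\{0,2\}$ and sends both values to $0$.
\item The left shift by one bit gives an undecidable problem. It merges $0$ and $2^{b-1}$, which are both in its image.
\end{itemize}
By Theorem~\ref{thm:ack}, \textsf{mov} together with uninitialized frames already rules out a primitive recursive algorithm.

\subsection{Reading the upper stack}

Checking that a cell holds $a$ is the identity restricted to $\{a\}$. If the program can then write some $a'\neq a$, the product of these two instructions does not permute its image, and the problem is undecidable.

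Other forms of reading can be used without limit. Let $D$ be a finite lattice, and allow the updates $d\mapsto d\vee a$ and the tests $d\geq a$ for all $a\in D$, in the manner of the threshold reads of \cite{KN}. Every product of these is a map $d\mapsto d\vee a$ restricted to an upward closed set, so it is idempotent. Reachability is therefore decidable. For example, each cell may accumulate the taint labels of all the frames that have covered it, and rules may require the presence of a label. If rules may also require its absence, then ``check that it is absent and add it'' is an instruction, and the problem becomes undecidable.

\section{Related work}
\label{sec:rel}

For ordinary pushdown systems, $pre^*$ and $post^*$ preserve regularity \cite{BEM,EHRS}, so $post^*(\mathcal C)$ is itself a regular invariant of a safe instance. Pommellet et al.\ \cite{PDT} showed that this fails with an upper stack, and gave the approximations recalled in the introduction. A pushdown that moves together with a head on a read-only tape was studied by van Leeuwen \cite{vL}. This corresponds to instructions that are partial identities.

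The closest work in method is that of Lohrey et al.\ \cite{LSZ}, who decide membership in rational subsets of the wreath product of a finite group with a virtually free group. In our terms, a finite automaton without a stack walks on a tree and applies permutations to cells that it cannot read. They order sequences of visits by the insertion of factors that evaluate to $1$ under every assignment, and then saturate upward closed regular sets. The algorithm of Theorem~\ref{thm:dec} follows their scheme, which is also that of well-structured transition systems \cite{ACJT,FS}. Their memory is a tree, whereas ours is a line. Our contribution is the passage from groups to the exact class of monoids for which the problem is decidable, together with the invariants.

For a group, the order of \cite{LSZ} is contained in $\preceq$. Aichinger et al.\ \cite{AMM} proved that inserting letters after their first occurrence defines a wqo. That order is contained in $\preceq$ when $M$ satisfies $xyx=xy$. These two cases of Theorem~\ref{thm:wqo} were thus known, and both papers use the device of Lemma~\ref{lem:pump} of sending inserted letters to fixed representatives. Kunc \cite{Kunc} characterized algebraically when a different order is a wqo, namely the one that replaces letters by words with the same image under a fixed morphism.

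Czerwi\'nski et al.\ \cite{CLM} showed that, under mild assumptions, disjoint languages of well-structured transition systems are separated by a regular language. Theorem~\ref{thm:inv} is in the same spirit. Our separator must in addition be closed under the steps of the pushdown system, whereas the well-structured system runs along the memory. The compatibility of $\sim$ with appending events provides this closure.

\section{Conclusion}
\label{sec:concl}

For deterministic instructions over a finite set of values, with the identity available, one algebraic condition governs the analysis of the upper stack. If every product of instructions permutes its image, then regular reachability is decidable and regular inductive invariants prove all safe instances, although $post^*$ need not be regular. Otherwise both properties fail.

We have not given upper bounds on the complexity of the decidable cases, and our lower bound does not cover injective instructions. The classification also remains open for nondeterministic instructions, and for instruction sets in which the stack pointer cannot pass over a cell without acting on it.

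\end{document}
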